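# Only Sorting Escapes Self-Compatibility: A Characterization of Falsifiable Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal discovery algorithm can be refuted without ground truth when its outputs on different subsets of variables contradict each other. Faller et al. (2024) showed that this can happen to FCI, to RCD, and to every algorithm whose statements about a pair of variables depend on the other variables. We determine exactly which algorithms can be refuted in this way. On a class of distributions that includes all categorical and all non-degenerate Gaussian ones, a convergent algorithm escapes interventional falsification if and only if its statements are bivariate, respect the natural bounds, and point upward in one fixed order of *univariate* distributions. In particular, there is a cycle of variables in which every consecutive pair exactly follows a linear non-Gaussian model. We also characterize falsifiability under graphical compatibility: an algorithm with Markovian outputs escapes it only by declaring every pair of variables confounded on every input.

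## 1 INTRODUCTION

Causal discovery algorithms are hard to evaluate, since the true graph behind a real dataset is seldom known. Faller et al. (2024) proposed to run an algorithm on several subsets of the variables and to check whether one causal model explains all outputs. They call the algorithm *falsifiable* if some distribution makes this check fail in the large-sample limit.

Their Theorem 1 states that FCI (Spirtes et al., 2000) and RCD (Maeda and Shimizu, 2020) are falsifiable. Their appendix gives a general sufficient condition: an algorithm is falsifiable if it is *non-bivariate*, that is, if the effect of $X$ on $Y$ that it reports is not a function of the distribution of $(X,Y)$. They also exhibit an unfalsifiable algorithm, which orders the variables by entropy and declares all pairs confounded. To our knowledge, no necessary and sufficient condition has been given. In particular, their criterion says nothing about methods that examine one pair at a time.

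We show that the entropy example is typical of unfalsifiable algorithms. Being bivariate is not enough. The algorithm must also take its causal directions from a ranking of the distributions of single variables.

**Our contributions.**

- We characterize interventional falsifiability for arbitrary distributions. Under a regularity condition on pairs, the characterization says that unfalsifiable algorithms sort (Theorem 1). The condition cannot be omitted (Example 2).
- We prove that a closed chain of bivariate distributions, one of them regular, can be realized jointly if it is traversed sufficiently often (Proposition 1). This is the main technical step.
- We recover the falsifiability of FCI and RCD and extend it to every algorithm that is correct on either of two explicit distributions (Corollary 1). We also give a sharp bound on the number of runs (Proposition 2).
- We characterize graphical falsifiability for algorithms with Markovian outputs (Theorem 2).

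### 1.1 Motivational Example

Let $\varepsilon,\varepsilon_0,\varepsilon_1,\dots$ be independent with density $\frac12e^{-|x|}$, and put

$$X=\sum_{i\ge0}4^{-i}\varepsilon_i,\qquad Y=X/4+\varepsilon. \tag{1}$$

This is a linear non-Gaussian model (LiNGAM; Shimizu et al., 2006). A consistent method therefore returns $X\to Y$ without confounding. Suppose the method is only ever run on pairs, so that the criterion of Faller et al. does not apply.

The variables $X$ and $Y$ have the same distribution. We will construct $X_1,\dots,X_N$ such that each of

$$(X_1,X_2),\ (X_2,X_3),\ \dots,\ (X_N,X_1)$$

is distributed exactly as $(X,Y)$. No single run sees any departure from the model. Together, the runs assert non-zero effects along $X_1\to\dots\to X_N\to X_1$, which no acyclic model can explain.

## 2 COMPATIBILITY OF CAUSAL CLAIMS

**Notation.** Observed variables are real-valued. We call them *categorical* if they take finitely many values. We write $P_S$ for the marginal of a law $P_V$ on a tuple $S$ of distinct variables. As in Faller et al. (2024), every law of observed variables has a density with respect to a product measure, and hence with respect to the product of its marginals. A *pair law* $M$ is the law of an ordered pair, and $M_1,M_2$ are its marginals. Graph terminology is collected in Section A1, and the proofs are given in Section A2.

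**Algorithms.** An algorithm $\mathcal A$ maps a data matrix to a causal graph on its columns, such as an ADMG, CPDAG or PAG. It does not see variable names, and the user chooses the order of the columns. It *converges* on a class $\mathcal D$ of laws if, for each $P\in\mathcal D$, its output on $m$ i.i.d. samples equals a fixed graph $\mathcal A(P)$ with probability tending to one. The laws in $\mathcal D$ may have different dimensions. We omit the failure token $\bot$ of Faller et al., which is incompatible by definition.

**Definition 1 (claim).** A *claim* about $P_V$ is a triple $(X,Y,q)$ with distinct $X,Y\in V$ and a Markov kernel $q$. It states that $Y$ has law $q(x,\cdot)$ under $do(X=x)$ for $P_X$-almost all $x$. Kernels that agree almost everywhere are identified. The claim is *null* if $q(x,\cdot)=P_Y$ almost everywhere, and *active* otherwise.

A graph on $S$ *makes* the claims obtained by evaluating its identification formulae for single-variable effects at $P_S$. For example, the DAG $X\to Y$ claims $p(y\mid do(x))=p(y\mid x)$ and $p(x\mid do(y))=p(x)$. Theorem 1 uses only that the claims are determined by the graph and by $P_S$.

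**Definition 2 (compatibility; Faller et al., 2024).** Graphs on tuples $S_1,\dots,S_l$ from $V$ are *interventionally compatible* with respect to $P_V$ if some acyclic structural causal model, possibly with hidden variables, generates $P_V$ and makes all their claims true. ADMGs are *graphically compatible* if they are latent projections of a single DAG.

**Definition 3 (falsifiability on a class).** Let $\mathcal A$ converge on $\mathcal D$. It is *falsifiable on* $\mathcal D$ if there are a law $P_V$ and tuples $S_1,\dots,S_l$, with every $P_{S_i}\in\mathcal D$, such that $\mathcal A(P_{S_1}),\dots,\mathcal A(P_{S_l})$ are incompatible. We call $l$ the number of *runs*.

By a union bound, this holds exactly when the finite-sample outputs are incompatible with probability tending to one. It is thus the observational falsifiability of Faller et al., with the inputs restricted to $\mathcal D$.

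The first step is to list all the ways in which claims can conflict.

**Lemma 1 (compatible claims).** *A family of claims about $P_V$ is true in some acyclic structural causal model generating $P_V$ if and only if the following hold.*

1. *Any two claims about the same ordered pair coincide.*
2. *Every claim $(X,Y,q)$ satisfies the natural bounds*
$$q(x,B)\ge P(X=x,\,Y\in B)\quad\text{for all $x$ and all Borel sets $B$}. \tag{2}$$
3. *The directed graph with an arrow $X\to Y$ for each active claim $(X,Y,q)$ is acyclic.*

The bounds (2) are those of Manski (1990). They are vacuous if $X$ has no atoms.

## 3 WHICH ALGORITHMS ESCAPE FALSIFICATION?

### 3.1 Interventional Falsifiability

Fix $\mathcal A$ and $\mathcal D$. Let $\mathcal C$ be the set of all $(M,q)$ such that, for some $P\in\mathcal D$, the graph $\mathcal A(P)$ makes a claim $(X,Y,q)$ with $P_{(X,Y)}=M$. Call the pair law $M$ *active* if at least one such claim is active.

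**Definition 4 (bivariate, bounded, sorting).** On $\mathcal D$, the algorithm

- is *bivariate* if $(M,q),(M,q')\in\mathcal C$ implies $q=q'$;
- is *bounded* if every $(M,q)\in\mathcal C$ satisfies (2);
- *sorts* if there is a strict partial order $\prec$ on univariate laws such that $M_1\prec M_2$ for every active $M$.

The order is the same for all inputs. A sorting algorithm may use the dependence between two variables to decide whether to report an effect. The only direction in which it can report one is fixed by their separate distributions.

**Definition 5 (ring).** A *ring* is a law of observed variables $(X_1,\dots,X_N)$ with $N\ge2$. Its *edges* are the laws of $(X_i,X_{i+1})$, with indices modulo $N$.

**Definition 6 (regular pair law).** For Borel sets $A,B$ write $t=M_1(A)M_2(B)$. The pair law $M$ is *regular* if there are constants $c,C>0$ and $\frac12<\alpha<1\le\gamma$ for which at least one of the following holds:

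- **(R1)** $M(A\times B)\le Ct$ for all $A,B$;
- **(R2)** $M(A\times B)\ge ct$ for all $A,B$;
- **(R3)** $ct^{\gamma}\le M(A\times B)\le Ct^{\alpha}$ for all $A,B$.

Let $k$ be the density of $M$ with respect to $M_1\otimes M_2$. Then (R1) says that $k$ is bounded above, and (R2) says that it is bounded away from zero. Condition (R3) allows both to fail. Regularity is unaffected by invertible transformations of either variable.

**Lemma 2 (examples of regular laws).** *A pair law is regular if one of its variables is categorical, if it is a non-degenerate Gaussian, or if $k^3$ and $k^{-3}$ are integrable with respect to $M_1\otimes M_2$. The last condition holds for model (1).*

We can now state the main result.

**Theorem 1 (unfalsifiable algorithms sort).** *Let $\mathcal A$ converge on an arbitrary class $\mathcal D$, and consider interventional compatibility.*

1. *$\mathcal A$ is unfalsifiable on $\mathcal D$ if and only if it is bivariate and bounded and there is no ring all of whose edges are active.*
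2. *Suppose that all active pair laws are regular. Then $\mathcal A$ is unfalsifiable on $\mathcal D$ if and only if it is bivariate and bounded and it sorts.*

By Lemma 2, part 2 applies to every convergent algorithm on categorical or non-degenerate Gaussian data. The necessity of being bivariate is the criterion of Faller et al. The necessity of sorting rests on the following result.

**Proposition 1 (closing a chain).** *Let $M^1,\dots,M^s$, $s\ge1$, be pair laws with $M^i_2=M^{i+1}_1$, indices modulo $s$. If one of them is regular, there is a ring whose edges are $M^1,\dots,M^s$, repeated in this order at least three times.*

Running a Markov chain does not prove this, because the last variable must have the prescribed joint law with the first. We reserve a small part of each edge law for a return path and use the remainder for a long Markov chain.

**Corollary 1 (one input suffices).** *Suppose $\mathcal A(P)$ makes an active claim about a regular pair with equal marginals. Then $\mathcal A$ is falsifiable on $\{P\}$. This applies to*

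1. *every algorithm that makes an active claim on a non-degenerate Gaussian law with standardized coordinates, including consistent versions of FCI, PC and GES;*
2. *every algorithm that returns the unconfounded edge $X\to Y$ on model (1), including consistent versions of RCD and DirectLiNGAM. Here all runs involve only two variables.*

Theorem 1 of Faller et al. is a special case. Their argument compares the behavior of an algorithm on two different inputs. Corollary 1 needs only one, so changing the algorithm on other inputs cannot make it unfalsifiable.

**Example 1 (sorting pairs).** On categorical pairs, output an unconfounded edge from the variable of lower entropy to the variable of higher entropy, and make no claim in case of a tie. This rule makes many active claims. It is bivariate and bounded and it sorts, so it is unfalsifiable on pairs. The same reasoning applies to pairwise sorting by variance (cf. Reisach et al., 2021) and to the entropy form of the method of Daniušis et al. (2010).

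### 3.2 How Many Runs Are Needed?

Two runs refute a non-bivariate algorithm. A failure to sort can take arbitrarily many runs to detect.

**Proposition 2 (sharp number of runs).** *Let $0<\delta<1$. If some active $M$ satisfies $M_1=M_2$ and $M\ge\delta\,M_1\otimes M_2$, then $\lceil2/\delta\rceil$ runs suffice to falsify $\mathcal A$. For every $\delta$ there are an algorithm and a class of categorical laws that satisfy this hypothesis and for which fewer runs never suffice.*

Without regularity, it can happen that no finite number of runs suffices.

**Example 2 (regularity is needed).** Let $J\ge3$ be a random integer with unbounded support, and given $J$ let $U$ be uniform on $\mathbb Z_J$. Let $Q$ be the law of $X=(J,U)$ and $Y=(J,U+1)$, with values coded as integers. Take $\mathcal D=\{Q\}$ and let $\mathcal A$ output $X\to Y$. This algorithm is bivariate and bounded. It does not sort, because $Q_1=Q_2$. A ring of length $N$ with all edges $Q$ would force $J$ to divide $N$ almost surely, which is impossible. By part 1 of Theorem 1, $\mathcal A$ is unfalsifiable on $\mathcal D$.

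### 3.3 Graphical Falsifiability

An algorithm that always returns the empty graph passes every graphical check, so some link between outputs and data is required. We call an ADMG-valued algorithm *Markovian* if two disjoint sets of variables are independent under $P$ whenever no collider-free path joins them in $\mathcal A(P)$. This is the global Markov property for the empty conditioning set.

**Theorem 2 (graphically unfalsifiable algorithms).** *Let $\mathcal D$ be the class of all laws of non-constant variables, or of all laws of non-constant categorical variables. Let $\mathcal A$ be ADMG-valued, convergent and Markovian on $\mathcal D$. Then $\mathcal A$ is graphically unfalsifiable on $\mathcal D$ if and only if the following hold for all its limit outputs.*

1. *Every two variables are joined by a bidirected edge.*
2. *The directed edges form a transitive relation.*
3. *The presence of $X\to Y$ depends only on the law of $(X,Y)$.*

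*In that case no output identifies a non-zero effect. Moreover, there is a strict partial order with $P_X\prec P_Y$ for every edge $X\to Y$ whose pair law is regular.*

The complete confounding in the entropy example of Faller et al. is therefore unavoidable. Omitting one bidirected edge on one input makes a Markovian algorithm falsifiable.

## 4 RELATED WORK

**Evaluation without ground truth.** The notions of compatibility and falsifiability, and the argument that glues two inputs along a shared pair, are due to Faller et al. (2024). Later work checks predictions about held-out pairs of variables (Schkoda et al., 2024), or the coherence and redundancy of independence tests (Faltenbacher et al., 2025; Faller and Janzing, 2025).

**Compatibility of given statements.** The closest later work is that of Jahn and Janzing (2026). Their Lemma 2.3 extends every acyclic list of linear bivariate statements to a linear model, and our Lemma 1 is a nonparametric counterpart. Their Lemma 3.5 characterizes compatible complete lists of bivariate ADMGs by closure rules like those in (6) below. Those results concern one list of statements. Ours concern an algorithm across all its inputs, which requires constructing distributions on which it conflicts with itself. Gresele et al. (2022) study compatibility at the counterfactual level.

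**Periodic extensions and flows.** For finite alphabets, the existence of rings is known and follows by decomposing a circulation into cycles (Pivato, 2001; Goldstein et al., 2017, Section 4). On infinite spaces the cycle lengths can be unbounded, as in Example 2. Our proof under (R3) borrows three classical ideas: flow–cut duality (Gale, 1957; see Lovász, 2021, for measurable spaces), routing with bounded congestion (Sinclair, 1992), and small sets of Markov chains (Orey, 1971). The duplication of variables in the proof of Theorem 2 resembles the inflation technique of Wolfe et al. (2019).

## 5 CONCLUSION

We have replaced a sufficient condition for falsifiability by exact characterizations. On regular data, an algorithm that never contradicts itself interventionally must take its causal directions from an order on univariate distributions. A Markovian algorithm that never contradicts itself graphically identifies no non-zero effect.

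The results concern large-sample limits and the existence of a falsifying distribution. They do not say how often such distributions occur in applications, and the rings we construct can be long. The unfalsifiability direction of Theorem 1 allows arbitrary hidden confounding in the joint model. Restricting that model could make further algorithms falsifiable.

# Appendix

## A1 FORMAL DEFINITIONS

**Latent projection.** An ADMG has directed and bidirected edges, possibly both between the same two nodes, and no directed cycle. An interior node of a path is a *collider* if both adjacent edges of the path have an arrowhead at it. The latent projection $L(G,S)$ is the ADMG on $S$ with

- $X\to Y$ if $G$ has a directed path from $X$ to $Y$ whose interior lies outside $S$;
- $X\leftrightarrow Y$ if $G$ has a collider-free path between them, with arrowheads at both ends, whose interior lies outside $S$.

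Projection preserves ancestry, $L(L(G,T),S)=L(G,S)$ for $S\subseteq T$, and every ADMG is a projection of a DAG (Richardson et al., 2023). A collider-free path is either directed or has arrowheads at both ends. Hence $L(G,\{X,Y\})$ has an edge exactly when such a path joins $X$ and $Y$.

**Gluing.** Suppose laws $P_V$ and $P'_T$ share exactly the variables $X,Y$ and agree on them. To *glue* $P'_T$ onto $P_V$, draw the variables of $V$ from $P_V$ and then the remaining ones from $P'_T(\cdot\mid X,Y)$. The result has both laws as marginals. Its density with respect to the product of its univariate marginals is $p_V\,p'_T/p_{(X,Y)}$.

**Rotation.** Suppose the edges of a ring of length $N$ sum to $NQ$. Shifting its coordinates by an independent uniform element of $\mathbb Z_N$ gives a ring with all edges equal to $Q$.

## A2 PROOFS FOR THE MAIN PAPER

### A2.1 For Lemma 1

*Necessity.* Condition 1 is immediate. On the event $X=x$, the intervention $do(X=x)$ changes no variable, which gives (2). If $X$ is not an ancestor of $Y$, intervening on $X$ leaves $Y$ unchanged. Thus active claims follow the ancestor relation, which gives condition 3.

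*Sufficiency.* Number the variables $X_1,\dots,X_n$ so that all active claims point forward. For $i<j$, let $q_{ij}$ be the claimed kernel, or the null kernel if there is no claim. The null kernel also satisfies (2). With $w_i(x)=P(X_i=x)$, define

$$r_{ij}(x,B)=\frac{q_{ij}(x,B)-P(X_i=x,\,X_j\in B)}{1-w_i(x)}.$$

If $w_i(x)=1$, then (2) forces $q_{ij}(x,\cdot)=P_{X_j}$, and we put $r_{ij}(x,\cdot)=P_{X_j}$. By (2), $r_{ij}$ is a Markov kernel.

Introduce a hidden vector $U\sim P_V$ and define the mechanism of $X_j$ as follows. If $X_i=U_i$ for all $i<j$, set $X_j=U_j$. Otherwise let $i$ be the least index with $X_i\ne U_i$, and draw $X_j$ from $r_{ij}(X_i,\cdot)$ using independent noise. Without interventions, $X=U$, so the model generates $P_V$.

Consider $do(X_i=x)$. Earlier variables are unchanged, so the backward claims, which are all null, are true. Let $j>i$. If $U_i=x$, then $X_j=U_j$. Otherwise $i$ is the least index of disagreement. Therefore $X_j$ has law

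$$P(X_i=x,\,X_j\in\cdot)+(1-w_i(x))\,r_{ij}(x,\cdot)=q_{ij}(x,\cdot).\qquad∎$$

### A2.2 For Lemma 2

If $X$ is categorical with least positive point mass $p$, then $M(A\times B)\le t/p$, which is (R1). The case of categorical $Y$ is symmetric.

For a Gaussian pair with correlation $\rho$, $|\rho|<1$, the hypercontractive inequality (Nelson, 1973) and its reverse (Borell, 1982), applied to indicators, state that

$$t^{1/(1-|\rho|)}\le M(A\times B)\le t^{1/(1+|\rho|)}.$$

This is (R3) if $\rho\ne0$ and (R1) if $\rho=0$.

If $k^{3}$ and $k^{-3}$ are integrable, Hölder's inequality gives

$$M(A\times B)\le\|k\|_3\,t^{2/3},\qquad t=\int_{A\times B}k^{3/4}k^{-3/4}\le M(A\times B)^{3/4}\Big(\int k^{-3}\Big)^{1/4}.$$

So (R3) holds with $\alpha=2/3$ and $\gamma=4/3$.

In model (1), $\mathbb Ee^{|X|/4}\le\prod_{i\ge1}(1-4^{-i})^{-1}<\infty$. The common density $p(y)=\frac12\mathbb Ee^{-|y-X/4|}$ of $X$ and $Y$ therefore lies between two positive multiples of $e^{-|y|}$. Since $k(x,y)=\frac12e^{-|y-x/4|}/p(y)$, both $k^3$ and $k^{-3}$ are bounded by a multiple of $e^{3|x|/4}$. This function is integrable against $p$. ∎

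### A2.3 For Proposition 1

**Reduction to one pair law.** Assume that $M^1$ is regular and put $\pi=M^1_1$. Let $(Z_0,\dots,Z_s)$ be the Markov chain with consecutive pair laws $M^1,\dots,M^s$. The law $Q$ of $(Z_0,Z_s)$ has both marginals $\pi$ and a density $k$ with respect to $\pi\otimes\pi$. With $g(z)=\Pr(Z_s\in B\mid Z_1=z)$,

$$Q(A\times B)=\int_0^1M^1(A\times\{g>v\})\,dv,\qquad \pi(B)=\int_0^1M^1_2(g>v)\,dv.$$

By Jensen's inequality, $Q$ inherits from $M^1$ whichever of (R1)–(R3) holds. It suffices to construct a ring of length at least three with all edges $Q$. We can then glue a copy of the chain onto each edge.

**Case (R2).** Let $Q\ge\delta\,\pi\otimes\pi$ and take any integer $N\ge\max\{3,2/\delta\}$. Then

$$R=\frac{NQ-2\,\pi\otimes\pi}{N-2}$$

is a pair law with both marginals $\pi$. Let $X_1,\dots,X_{N-1}$ be a Markov chain with consecutive pair law $R$, and let $X_N\sim\pi$ be independent of it. The edges sum to $(N-2)R+2\,\pi\otimes\pi=NQ$. Rotation gives the required ring, of length $N$.

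**Case (R1).** We use the standard spectral decomposition of a chain with bounded transition density. The operator $Kf(x)=\int k(x,y)f(y)\,\pi(dy)$ is a compact contraction of complex $L^2(\pi)$.

Suppose $Kf=\lambda f$ with $|\lambda|=1$ and $f\ne0$. For $(X,Y)\sim Q$,

$$\mathbb E|f(Y)-\lambda f(X)|^2=\|f\|^2-\|Kf\|^2=0.$$

So the law of $f$ is invariant under multiplication by $\lambda$. For a Borel set $I\subseteq\mathbb C$, put $A=\{f\in I\}$ and $B=\{f\in\lambda I\}$. Then $\pi(A)=Q(A\times B)\le C\pi(A)^2$, so $\pi(A)$ is zero or at least $1/C$. Hence $f$ takes finitely many values, and $\lambda$ is a root of unity.

By compactness there are finitely many such $\lambda$. Choose $r$ with $\lambda^r=1$ for all of them. The identity above, applied to $K^r$, shows that its fixed functions are exactly those that almost surely agree at the two ends of an $r$-step stationary chain. They form a finite-dimensional space that contains the indicators of their level sets. This space therefore consists of the functions constant on the cells of a finite partition $E_1,\dots,E_d$ into sets of positive measure. Let $\Pi$ be the orthogonal projection onto it.

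A Hilbert space contraction and its adjoint have the same fixed vectors, so the orthogonal complement is invariant under $K^r$. There the spectral radius is less than one. Thus $\|K^{rn}-\Pi\|\to0$. The kernel of $K^r$ is bounded by $C$, so the kernel of

$$K^{r(n+2)}-\Pi=K^r(K^{rn}-\Pi)K^r$$

is bounded in absolute value by $C^2\|K^{rn}-\Pi\|$.

For large $n$, the endpoint law $Q'$ of the $r(n+2)$-step chain is therefore supported on $\bigcup_iE_i^2$ and has density at least $1/(2\pi(E_i))$ on $E_i^2$. Conditioned on $E_i^2$, it satisfies (R2) with $\delta=\frac12$ and so has a ring of length four. Mixing these rings with weights $\pi(E_i)$ gives a ring for $Q'$. Gluing in the intermediate states gives a ring for $Q$.

**Case (R3).** A *route* from $\mu$ to $\nu$ is a law of $(Z_0,\dots,Z_j)$, absolutely continuous with respect to $\pi^{\otimes(j+1)}$, such that $Z_0\sim\mu$, $Z_j\sim\nu$, and every consecutive pair law is at most $DQ$ for some finite $D$. Steps 1–3 construct a route from $\pi$ to $\pi$ with independent endpoints. Step 4 turns it into a ring.

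*Step 1: a cut inequality.* Put $\beta=(1-\alpha)/\alpha\in(0,1)$. Choose $\ell$ with $2\gamma\beta^\ell\le1$ and let $j=2\ell+1$. We show that there is a $D_0$ such that, for all Borel sets $A_0,\dots,A_j$,

$$\tau:=\min\{\pi(A_0),\pi(A_j^c)\}\le D_0\,e,\qquad e:=\sum_{i=1}^jQ(A_{i-1}\times A_i^c). \tag{3}$$

Taking $D_0\ge3$, we may assume $e<\tau/3$. Write $a_i=\pi(A_i)$. We have

$$a_i\ge Q(A_{i-1}\times A_i)=a_{i-1}-Q(A_{i-1}\times A_i^c),$$

so $a_i\ge a_0-e\ge2e$ for all $i$. The upper bound in (R3) gives

$$a_{i-1}/2\le a_{i-1}-e\le Q(A_{i-1}\times A_i)\le C(a_{i-1}a_i)^\alpha.$$

Hence $a_i\ge(2C)^{-1/\alpha}a_{i-1}^\beta$. Since $C\ge1$, iteration yields

$$\pi(A_\ell)\ge\kappa\,\tau^{\beta^\ell},\qquad\kappa=(2C)^{-1/(\alpha(1-\beta))}.$$

The same argument runs backward on the complements, because $Q(A_{i-1}^c\times A_i^c)=\pi(A_i^c)-Q(A_{i-1}\times A_i^c)$. It gives $\pi(A_{\ell+1}^c)\ge\kappa\,\tau^{\beta^\ell}$. By the lower bound in (R3),

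$$e\ge Q(A_\ell\times A_{\ell+1}^c)\ge c\,\kappa^{2\gamma}\tau^{2\gamma\beta^\ell}\ge c\,\kappa^{2\gamma}\tau.$$

This proves (3).

*Step 2: any two laws $\mu,\nu\le b\pi$ with $b<\infty$ are joined by a route.* Put $D=bD_0$. By (3),

$$\mu(A_0)-\nu(A_j)\le\min\{\mu(A_0),\nu(A_j^c)\}\le De.$$

Given real $g_0,\dots,g_j\in L^2(\pi)$, apply this to $A_i=\{g_i>v\}$ and integrate over $v\in\mathbb R$:

$$\int g_0\,d\mu-\int g_j\,d\nu\le D\sum_{i=1}^j\int\big(g_{i-1}(x)-g_i(y)\big)_+\,Q(dx,dy). \tag{4}$$

Let $\Phi\subset L^2(Q)^j$ be the set of $(\varphi_1,\dots,\varphi_j)$ with $0\le\varphi_i\le D$. It is convex and weakly compact. Put $\varphi_0=\varphi_{j+1}=0$. For $0\le i\le j$, let $(\Delta\varphi)_i$ be the $\pi$-density of the first marginal of $\varphi_{i+1}Q$ minus that of the second marginal of $\varphi_iQ$. These densities are conditional expectations, so $\Delta$ is a bounded linear map into $L^2(\pi)^{j+1}$. Thus $\Delta\Phi$ is closed and convex.

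The right side of (4) equals $\max_{\varphi\in\Phi}\langle g,\Delta\varphi\rangle$. By the separation theorem,

$$\big(d\mu/d\pi,\ 0,\ \dots,\ 0,\ -d\nu/d\pi\big)\in\Delta\Phi.$$

For a corresponding $\varphi$, the measures $\varphi_iQ$ are pair laws with matching marginals, starting at $\mu$ and ending at $\nu$. Their Markov chain is a route.

*Step 3: independent endpoints.* Let $h=\min\{k,1\}$ and

$$H(x,z)=\int h(x,y)h(y,z)\,\pi(dy)=\langle h(x,\cdot),h(\cdot,z)\rangle.$$

Since $k(x,y)k(y,z)$ has integral one, $\{H\ge3\eta\}$ has positive measure for some $\eta>0$. As $L^2(\pi)$ is separable, we can partition the values of $x$ into countably many Borel sets on each of which $h(x,\cdot)$ varies by at most $\eta$ in norm. Do the same for $z$ and $h(\cdot,z)$. Some product cell $A\times B$ meets $\{H\ge3\eta\}$ in positive measure. All the vectors have norm at most one, so $H\ge\eta$ throughout $A\times B$. The density

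$$\frac{1_A(x)\,1_B(z)}{\pi(A)\pi(B)}\cdot\frac{h(x,y)h(y,z)}{H(x,z)}$$

defines a route from $\pi(\cdot\mid A)$ to $\pi(\cdot\mid B)$, with constant $1/(\eta\,\pi(A)\pi(B))$ and with independent endpoints.

Step 2 supplies routes from $\pi$ to $\pi(\cdot\mid A)$ and from $\pi(\cdot\mid B)$ to $\pi$. Concatenate the three routes, conditionally independently given the junctions. The result is a route $\Gamma$ whose endpoints have law $\pi\otimes\pi$. From now on, $j$ and $D$ denote its length and constant.

*Step 4: closing the ring.* Let $\Gamma_{x,z}$ be the conditional law of $\Gamma$ given endpoints $(x,z)$, and let $\sigma_{x,z}$ be the sum of its $j$ consecutive pair laws. For $u\in L^\infty(\pi)$ define

$$F_u=\iint u(x)\,(\sigma_{x,z}+\sigma_{z,x})\,\pi(dx)\,\pi(dz).$$

The two marginals of $\sigma_{x,z}$ differ by $\delta_x-\delta_z$, so the two marginals of $F_u$ coincide. Write them as $(Tu)\pi$. Since $\iint\sigma_{x,z}\,d\pi\,d\pi\le jDQ$, we have

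$$|F_u|\le2jD\,\|u\|_\infty\,Q.$$

Hence $T$ is a positive linear operator on $L^\infty(\pi)$ of norm at most $2jD$.

Fix an integer $n>2jD$. The map $u\mapsto(1-Tu)/n$ sends $\{0\le u\le1/n\}$ into itself and is a strict contraction. Let $u$ be its fixed point. Then $0\le F_u\le Q$, and $R=(Q-F_u)/n$ is a non-negative measure with both marginals $u\pi$. Comparing total masses in $Q=nR+F_u$ gives $\int u\,d\pi=1/N$, where $N=n+2j$.

Draw a Markov chain $Z_0,\dots,Z_n$ with consecutive pair law $NR$. Both $Z_0$ and $Z_n$ have law $Nu\pi$. Draw $Z\sim\pi$ independently. Connect $Z_n$ to $Z$ by a path drawn from $\Gamma_{Z_n,Z}$, and connect $Z$ to $Z_0$ by a path drawn from $\Gamma_{Z,Z_0}$.

This produces $N$ variables arranged in a cycle. Their law has a density, because $R\le Q$, the route $\Gamma$ has a density, and both endpoint pairs are absolutely continuous with respect to $\pi\otimes\pi$. The chain contributes $nNR$ to the sum of the edges, and the two paths contribute $NF_u$. The total is $NQ$, and rotation completes the proof. ∎

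### A2.4 For Theorem 1

*Part 1.* If $\mathcal A$ is not bivariate, take two inputs that yield different kernels for the same pair law, and glue them along that pair. The two outputs violate condition 1 of Lemma 1. This is the argument of Faller et al. (2024). If $\mathcal A$ is not bounded, a single output violates condition 2, and so does any family of runs containing it.

Suppose there is a ring all of whose edges are active. For each edge $(X_i,X_{i+1})$, choose an input in $\mathcal D$ on which $\mathcal A$ makes an active claim about a pair with that law. Glue this input onto the edge, using fresh variables for its other columns. On the resulting tuples, $\mathcal A$ makes active claims along a directed cycle. This violates condition 3.

Conversely, suppose $\mathcal A$ is falsified by $P_V$. Then one of the three conditions of Lemma 1 fails. In the first case $\mathcal A$ is not bivariate, and in the second it is not bounded. In the third, the marginal of $P_V$ on a simple directed cycle of active claims is a ring all of whose edges are active.

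*Part 2.* If $\mathcal A$ sorts, a ring with active edges would give $P_{X_1}\prec\dots\prec P_{X_N}\prec P_{X_1}$, which is impossible.

Conversely, suppose there is no such ring. Consider the relation on univariate laws consisting of the pairs $(M_1,M_2)$ with $M$ active. By Proposition 1, a cycle of this relation, including a loop, would produce a ring with active edges. So the relation is acyclic, and its transitive closure is a strict partial order by which $\mathcal A$ sorts. The statement now follows from part 1. ∎

### A2.5 For Corollary 1

The first statement follows from Proposition 1 with $s=1$ and from part 1 of Theorem 1 with $\mathcal D=\{P\}$. In both listed cases the marginals are equal, and the pair is regular by Lemma 2.

For FCI, PC and GES, take a faithful linear Gaussian model on $Z_1\to X\leftarrow Z_2$, $X\to Y$, and standardize it. Its CPDAG contains $X\to Y$. In its PAG this edge is visible in the sense of Zhang (2008), since $Z_1$ has an arrowhead into $X$ and is not adjacent to $Y$. Both graphs make the active claim $p(y\mid do(x))=p(y\mid x)$. Consistent LiNGAM methods make the same claim on model (1). ∎

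### A2.6 For Proposition 2

Case (R2) of Section A2.3 gives a ring of length $\lceil2/\delta\rceil\ge3$. The proof of Theorem 1 uses one run per edge, which gives the upper bound.

For the lower bound, fix an integer $d>2/\delta$. Let $X$ be uniform on $\mathbb Z_d$ and let $Y=X+W$. Here $W$ is independent of $X$, equals $1$ with probability $1-\delta$, and is otherwise drawn uniformly from $\mathbb Z_d$. The law $Q$ of $(X,Y)$ has equal marginals and satisfies $Q\ge\delta\,Q_1\otimes Q_2$. Take $\mathcal D=\{Q\}$ and let $\mathcal A$ output $X\to Y$.

Since $Q$ is not symmetric, $\mathcal A$ is bivariate. It is also bounded, and each run makes exactly one active claim. By Lemma 1, a falsification with $l$ runs contains a ring with all edges $Q$ and of length $N\le l$.

Suppose $N<2/\delta$, so that $N<d$. The increments $W_i=X_{i+1}-X_i$ sum to zero in $\mathbb Z_d$. They cannot all equal $1$. If exactly one differs from $1$, it equals $1-N$. Hence

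$$\#\{i:W_i\ne1\}+\#\{i:W_i=1-N\}\ge2.$$

The left side has expectation $N\delta(1-1/d)+N\delta/d=N\delta<2$, a contradiction. ∎

### A2.7 For Theorem 2

By the facts in Section A1, graphical unfalsifiability on $\mathcal D$ is equivalent to

$$\mathcal A(P_S)=L(\mathcal A(P_V),S)\quad\text{for all $P_V\in\mathcal D$ and all tuples $S$ from $V$}. \tag{5}$$

Under conditions 1 and 2, every projection of an output is an induced subgraph. Conditions 1 and 3 then give (5). For the converse, assume (5), fix $P_V\in\mathcal D$, and put $G=\mathcal A(P_V)$.

*Step 1: duplicating a variable.* Fix $X\in V$. Let $X'$ be a conditionally independent copy of $X$ given $V\setminus\{X\}$. The enlarged law lies in $\mathcal D$. Let $H$ be the output on it. By (5), projecting $X'$ out of $H$ gives $G$, and projecting out $X$ gives $G$ with $X$ renamed as $X'$.

The pairs $(X,X')$ and $(X',X)$ have the same law, so $L(H,\{X,X'\})$ is symmetric. By acyclicity, neither variable is an ancestor of the other in $H$. For $U\in V\setminus\{X\}$, the projection that removes $X$ now gives three implications.

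- If $X\to U$ in $G$, then $X'\to U$ in $H$, because $X'\to X\to U$ is excluded.
- If $U\to X$ in $G$, then $U\to X'$ in $H$, because $U\to X\to X'$ is excluded.
- If $U\leftrightarrow X$ in $G$, then $H$ contains $U\leftrightarrow X'$ or $U\leftarrow X\leftrightarrow X'$. In the second case it contains $U\leftarrow X'$, by the first implication.

Projecting out $X'$, we find that for distinct $U,X,W$ in $G$,

$$\begin{aligned}U\to X\to W&\ \Rightarrow\ U\to W,\\ U\leftarrow X\to W&\ \Rightarrow\ U\leftrightarrow W,\\ U\leftrightarrow X\to W&\ \Rightarrow\ U\leftrightarrow W.\end{aligned} \tag{6}$$

The first rule is condition 2. It shows that $X\to Y$ is in $G$ exactly when $X$ is an ancestor of $Y$. By (5), this happens exactly when $X\to Y$ is in $\mathcal A(P_{(X,Y)})$, which is condition 3.

*Step 2: any two variables are adjacent.* Suppose no collider-free path joins $X$ and $Y$ in $G$. Then $X$ and $Y$ are independent, and $\mathcal A(P_{(X,Y)})$ has no edge. Since both variables are non-constant, there are centered functions $f$ of $X$ and $g$ of $Y$, bounded by one in absolute value and not almost surely zero. Consider the law of $(X,X',Y)$ with density

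$$1+f(x)f(x')g(y)$$

with respect to $P_X\otimes P_X\otimes P_Y$. Both $(X,Y)$ and $(X',Y)$ have law $P_{(X,Y)}$. By (5), the output on this triple has no collider-free path between $\{X,X'\}$ and $Y$. But $\mathbb E[f(X)f(X')g(Y)]>0$, so these sets are dependent. This contradicts the Markov assumption.

Now take a shortest collider-free path between $X$ and $Y$. An interior node would have a tail on at least one side. One of the rules (6) would then bypass it without changing the marks at its two neighbors, giving a shorter collider-free path. So $X$ and $Y$ are adjacent.

*Step 3: all pairs are confounded.* Step 2 holds for every law in $\mathcal D$, including the enlarged law of Step 1. Thus $X$ and $X'$ are adjacent in $H$, and the edge must be $X\leftrightarrow X'$. If $X\to Y$ in $G$, then $X\leftrightarrow X'\to Y$ in $H$, so $X\leftrightarrow Y$ in $G$. Together with Step 2, this proves condition 1.

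*The remaining assertions.* If $X$ is not an ancestor of $Y$, its effect on $Y$ is zero. Otherwise the graph contains both $X\to Y$ and $X\leftrightarrow Y$. This bow pattern makes $p(y\mid do(x))$ unidentifiable in every graph containing it (Pearl, 2009, Section 3.5).

Finally, consider the relation consisting of the pairs $(P_X,P_Y)$, taken over all output edges $X\to Y$ with regular pair law. If it had a cycle, Proposition 1 would give a ring in $\mathcal D$ with these pair laws as edges. By condition 3, the output on that ring would contain a directed cycle, which is impossible. The transitive closure of the relation is therefore the required order. ∎
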